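# On the number of principal components needed to detect a weak spike

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $l_1>\dots>l_N$, $N=\min(n,p)$, be the nonzero eigenvalues of $X'X$, where $X$ has $n$ independent $N_p(0,\Sigma)$ rows and $n/p\to\gamma\in(0,\infty)\setminus\{1\}$. We test $\Sigma=\mathrm{Id}$ against finitely many spikes of fixed strengths below the Baik–Ben Arous–Péché threshold.

For an arbitrary nonrandom set $I$ of ranks, we find the asymptotic power of the best test based on $(l_i)_{i\in I}$. It is the power in a Gaussian shift problem whose information solves an explicit minimum energy problem.

Two lower bounds follow. The $m$ largest eigenvalues have asymptotically the same law under both hypotheses, in total variation, if and only if $m=o(p)$. No set of $o(\log p)$ ranks gives nontrivial power, wherever it is placed. The second bound is sharp: $m$ suitably spread ranks attain the power of the entire spectrum as soon as $m/\log p\to\infty$.

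## 1 Introduction

A scree plot is normally read from the top. Johnstone (2001) gave the null distribution of its first point, and with it a test for the presence of a principal component. His phoneme example raises a further question. After three outliers, a run of nine eigenvalues rises above the line in the quantile plot of Wachter (1976), and he notes that judging such a feature requires knowledge of its null variability. How much could the largest root test be improved by using a run of eigenvalues jointly, and which eigenvalues should be used? We answer this for weak spikes in Gaussian noise of known variance.

*Setting and notation.* Let $X$ have $n$ independent $N_p(0,\Sigma)$ rows. Under $P_0$, $\Sigma$ is the identity. Under $P_\theta$, it has $r$ eigenvalues $1+\theta_j\sqrt{p/n}$ and the rest equal to one. We assume throughout that

$$n/p\to\gamma\in(0,\infty)\setminus\{1\},\qquad r\ \text{ and }\ \theta_1,\dots,\theta_r\in(0,1)\ \text{ are fixed}.\tag{1.1}$$

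Put $N=\min(n,p)$, $b=\sqrt{np}$ and $w=(n+p)/2b$. Rescale the nonzero eigenvalues of $X'X$ as $y_i=(l_i-n-p)/2b$. The Marčenko–Pastur density, normalized to mass $N$, is then $b\varrho$, where

$$\varrho(y)=\frac{\sqrt{1-y^2}}{\pi(y+w)},\qquad |y|\le 1.$$

Define quantiles $1=t_0>\dots>t_N=-1$ by $b\int_{t_i}^1\varrho=i$, and call $K_i=[t_i,t_{i-1}]$ the *cell* of rank $i$. Divided differences are written $v[x,y]=(v(x)-v(y))/(x-y)$.

### 1.1 Leading eigenvalues

The null limit law of a fixed number of leading eigenvalues is known in great generality; Ma, Fan and Misiakiewicz (2026) give a recent result and references. Onatski (2009) bases a test on it.

Spikes with $\theta_j<1$ leave this limit unchanged. For the largest eigenvalue of complex data, this was found by Baik, Ben Arous and Péché (2005). For real data see Féral and Péché (2009), Bloemendal and Virág (2013), and the eigenvalue sticking estimates of Bloemendal et al. (2016).

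These are statements about weak limits or the positions of individual eigenvalues. They do not bound the power of a test that pools small displacements of many eigenvalues.

### 1.2 The whole spectrum

Onatski, Moreira and Hallin (2013, 2014) showed that pooling all the eigenvalues does succeed. Their log likelihood ratio is asymptotically $N(-J_*/2,J_*)$ under $P_0$, where

$$J_*=-\tfrac12\sum_{j,k}\log(1-\theta_j\theta_k).$$

Dobriban (2017) and Johnstone and Onatski (2020) treat other models.

Individual bulk eigenvalues fluctuate by about $\sqrt{\log N}$ spacings. Joint central limit theorems on this scale are known for a fixed number of them in related ensembles (Gustavsson, 2005; Bourgade, Mody and Pain, 2022). A weak spike moves them by a bounded number of spacings, so these theorems do not see it. We know of no earlier determination of the power available from a growing part of the spectrum.

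### 1.3 Main result

For functions on $\mathbb R$ define the energy

$$\|v\|^2=\frac1{2\pi^2}\iint_{\mathbb R^2}v[x,y]^2\,dx\,dy.$$

Let $\mathcal H$ be the Hilbert space of functions of finite energy that vanish outside $[-1,1]$. The spikes are represented by the element

$$u(y)=\sum_{j=1}^r\arctan\frac{\theta_j\sqrt{1-y^2}}{1-\theta_jy},\qquad |y|\le1,$$

which has $\|u\|^2=J_*$. The *information* in a set of ranks $I\subset\{1,\dots,N\}$ is

$$J(I)=\min\Big\{\|v\|^2:\ v\in\mathcal H,\ \ v=u\ \text{ a.e. on }\bigcup_{i\in I}K_i\Big\}.\tag{1.2}$$

Write $L_I$ for the likelihood ratio of $P_\theta$ to $P_0$ based on $(l_i)_{i\in I}$.

**Theorem 1.1.** *Assume (1.1), and let $I=I_p$ be any sequence of nonrandom sets of ranks. There are affine functions $Y=Y_p$ of $(l_i)_{i\in I}$ such that, under $P_0$,*

$$\log L_I=Y-\tfrac12J(I)+o_P(1),$$

*and the Lévy distance between the law of $Y$ and $N(0,J(I))$ tends to zero.*

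Let $z_\alpha=\Phi^{-1}(1-\alpha)$. By Le Cam's lemmas, applied along subsequences, the most powerful level $\alpha$ test based on these eigenvalues has power

$$\Phi\big(\sqrt{J(I)}-z_\alpha\big)+o(1).$$

The total variation distance between their two laws is $2\Phi(\sqrt{J(I)}/2)-1+o(1)$.

### 1.4 Statistical implications

*Reading from the ends.* Here (1.2) has a closed form.

**Corollary 1.2.** *Assume (1.1). Let $I$ consist of the first $m$ and last $m'$ ranks, where $m,m'\ge0$ and $m+m'<N$. Put $t=t_m$ and $s=t_{N-m'}$, and define $\tilde\theta_j\in(0,1)$ by*

$$\tilde\theta_j+\tilde\theta_j^{-1}=\frac{2(\theta_j+\theta_j^{-1}-s-t)}{t-s}.$$

*Then*

$$J(I)=\frac12\sum_{j,k}\log\frac{1-\tilde\theta_j\tilde\theta_k}{1-\theta_j\theta_k}.\tag{1.3}$$

*In particular, the total variation distance between the two laws of $(l_i)_{i\in I}$ tends to zero if and only if $m+m'=o(p)$.*

Against these alternatives, then, no function of the top $o(p)$ eigenvalues improves asymptotically on the largest root test. This holds even if the function is chosen with knowledge of $\theta$. Taking $m=0$ and $m'=N-o(N)$ shows also that discarding the top $o(p)$ eigenvalues loses no power in the limit.

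*Reading across the bulk.* Far fewer eigenvalues suffice if they are spread out.

**Corollary 1.3.** *Assume (1.1).*

*(a) For any sequence of sets of ranks,*

$$J(I)\le\frac{|I|}{\log p}\,\max u^2+o(1).$$

*(b) Let $I$ consist of the ranks whose cells contain the points $\cos(\pi j/(m+1))$, $1\le j\le m$, with one cell chosen for each point. If $m/\log p\to c\in(0,\infty]$, then*

$$J(I)\to\sum_{k\ge1}\frac{(\theta_1^k+\dots+\theta_r^k)^2}{2k}\cdot\frac1{1+k/c}.$$

*For $c=\infty$ the limit is $J_*$.*

For example, $(\log p)^2$ points spread along the Wachter plot are asymptotically as good as the whole plot, while its top $p/\log p$ points give only trivial power.

### 1.5 Remarks on the proof and outline

In total variation, a weak spike acts as a small monotone deformation of the null spectrum. We split the deformation in two. One part leaves the observed eigenvalues fixed and so cannot be detected from them. The score of the other part is close to a linear function of the observed eigenvalues, because the Cramér–Rao lower bound for the variance of that function nearly meets the Brascamp–Lieb upper bound.

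Changes of variables in log-gases are a standard tool; see Johansson (1998), Shcherbina (2014) and Bekerman, Leblé and Serfaty (2018). Convexity of the Hamiltonian is central in Bourgade, Erdős and Yau (2014). Its interpretation through random electrical networks is used for random surfaces by Magazinov and Peled (2022). The logarithmic cutoff in A4 is the classical capacity argument, used for point processes by Ghosh and Peres (2017). The main work here is to match the two variance bounds, with their constants, for sets of ranks having no regularity.

Section 2 collects formulas and quoted results. Section 3 treats deformations, Section 4 constructs the splitting, and Section 5 completes the proof. The Appendix proves two deterministic lemmas and the corollaries.

### 1.6 Discussion

We do not treat $\gamma=1$, unknown noise variance, additional supercritical spikes, or ranks chosen adaptively.

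For one spike and $1\le m=o(N)$, $m'=0$, formula (1.3) gives $J\sim\theta^2(1-t_m)/\{2(1-\theta)^2\}$, where $1-t_m\asymp(m/N)^{2/3}$. This suggests that about $p(1-\theta)^3$ leading eigenvalues are needed as $\theta\uparrow1$. That number is bounded exactly in the Tracy–Widom window $1-\theta=O(p^{-1/3})$. Our theorem is for fixed $\theta$ and does not prove this.

## 2 The joint density and its energy form

From now on, probabilities and expectations refer to $P_0$. On the convex set $y_1>\dots>y_N>-w$, the eigenvalues have density proportional to $e^{-H}$, where

$$H=\sum_iV(y_i)-\sum_{i<j}\log(y_i-y_j),\qquad V(y)=by-\tfrac12(|n-p|-1)\log(y+w).$$

Put $V_0(y)=y-\sqrt{w^2-1}\,\log(y+w)$. Then

$$V'=bV_0'+\frac1{2(y+w)},\qquad V''=(1+o(1))\,bV_0''>0,$$

and partial fractions give

$$\mathrm{p.v.}\!\int\frac{\varrho(y)}{x-y}\,dy=V_0'(x),\qquad |x|<1.\tag{2.1}$$

The cell $K_i$ has length of order $d_i=N^{-2/3}\min(i,N+1-i)^{-1/3}$.

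*Quoted results.* We use three facts, valid under (1.1).

**(F1)** (Pillai and Yin, 2014.) For fixed $\epsilon,D>0$ and large $p$, with probability at least $1-N^{-D}$ we have $|y_i-t_i|\le N^\epsilon d_i$ for all $i$. Since $Ey_i^4$ is polynomially bounded, it follows that $E(y_i-t_i)^2\le CN^{2\epsilon}d_i^2$.

**(F2)** (Dallaporta, 2015, bulk estimate, real case.) If $|t_i|\le1-\kappa$ with $\kappa>0$ fixed, then $E(y_i-t_i)^2\le C_\kappa N^{-2}\log N$.

**(F3)** (Onatski, Moreira and Hallin, 2013, 2014.) The likelihood ratio $L$ of the whole spectrum is uniformly integrable. For some constants $c_p$,

$$\log L=\sum_if(y_i)+c_p+o_P(1),\qquad f(y)=-\tfrac12\sum_j\log(1-2\theta_jy+\theta_j^2).$$

*Chebyshev expansions.* For $v\in\mathcal H$ write $v(\cos\phi)=\sum_{k\ge1}v_k\sin k\phi$. The Hilbert transform of the $k$th basis function equals the Chebyshev polynomial $T_k$ on $(-1,1)$. Also $C_c^\infty(-1,1)$ is dense in $\mathcal H$. These classical facts give

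$$\|v\|^2=\tfrac12\sum_k kv_k^2.$$

In particular $u_k=k^{-1}\sum_j\theta_j^k$, $f=\sum_k u_kT_k$, and

$$\langle u,v\rangle=\int v\,d\nu,\qquad \nu(dy)=\pi^{-1}f'(y)\,dy\ \text{ on }(-1,1).\tag{2.2}$$

The measure $\nu$ is positive.

For a displacement field $\psi$, define

$$\mathcal E(\psi)=\frac12\iint\psi[x,y]^2\varrho(x)\varrho(y)\,dx\,dy+\int V_0''\psi^2\varrho,$$

$$\Xi\psi(x)=V_0'(x)\psi(x)-\int\psi[x,y]\varrho(y)\,dy.$$

**Lemma 2.1.** *If $\psi$ is smooth on $[-1,1]$ and $v=\pi\varrho\psi$, then $\Xi\psi=\sum_k v_kT_k$ on $[-1,1]$ and $\mathcal E(\psi)=\|v\|^2$. For every $v\in\mathcal H$, $\mathcal E(v/\pi\varrho)\le\|v\|^2$.*

*Proof.* By (2.1), $\Xi\psi$ is the Hilbert transform of $v$, which gives the first claim. Differentiating and using (2.1) again,

$$(\Xi\psi)'(x)=V_0''(x)\psi(x)+\mathrm{p.v.}\!\int\frac{\psi[x,y]}{x-y}\varrho(y)\,dy.$$

Multiply by $\psi\varrho$ and integrate. The left side gives $\frac12\sum kv_k^2$. After symmetrization the right side gives $\mathcal E(\psi)$. The last claim follows from Fatou's lemma applied to a subsequence of partial sums of the sine series. ∎

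*Green potentials.* Let

$$G(\cos\phi,\cos\phi')=\log\left|\frac{\sin\frac12(\phi+\phi')}{\sin\frac12(\phi-\phi')}\right|=2\sum_k\frac{\sin k\phi\,\sin k\phi'}k .$$

This kernel is nonnegative. On compact subsets of $(-1,1)$ it equals $-\log|x-y|+O(1)$. If $\mu$ has finite energy $\iint G\,d\mu\,d\mu$, then $G\mu\in\mathcal H$ and

$$\langle G\mu,v\rangle=\int v\,d\mu.\tag{2.3}$$

Here $v$ may be a potential of finite energy, or $\varrho$ times a smooth function. If $\mu$ has a bounded density, $v$ may be any element of $\mathcal H$. By (2.2), $u=G\nu$.

The kernel $G$ is the Green function of the upper half plane evaluated at $e^{i\phi},e^{i\phi'}$. Classical balayage (Doob, 1984, Part 1, Chapter X) therefore gives the following. If $B\subset(-1,1)$ is a finite union of nondegenerate relatively closed intervals, there is a positive measure $\mu$ on $B$ with

$$G\mu=u\ \text{ on }B,\qquad 0\le G\mu\le u,\qquad \mu(B)\le\nu(-1,1).\tag{2.4}$$

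*Heuristics.* Johnstone recalls that the mode of the density lies at the zeros of a Laguerre polynomial. The form $\mathcal E$ is the continuum version of the Hessian there. A Gaussian approximation would give the scaled Wachter plot residuals $\pi b\varrho(t_i)(y_i-t_i)$ the covariance $G$, cut off at the cell size, and the spikes would shift their mean by $u$. Formula (1.2) is the information in such a field observed on part of its domain. The proof below does not assume this approximation.

## 3 Deformations of the spectrum

Fix $\varepsilon\in(0,\frac14)$, and put

$$\eta=N^{-1+\varepsilon},\qquad\delta=N^{-1+\varepsilon/2}.$$

Call a configuration *rigid* if $|y_i-t_i|\le N^{\varepsilon/8}d_i$ for all $i$.

Fix $c_0>0$ with $1+c_0<\lim w$. Call a sequence $\psi=\psi_p$ of smooth functions supported in $[-1-c_0,1+c_0]$ *admissible* if, for some $c,C>0$,

$$|\psi|\le C,\qquad|\psi'|\le C/\eta,\qquad\|\psi^{(j)}\|\le C\eta^{-j}\quad(j=0,1,2),$$

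and $|\psi'|+|\psi''|\le C$ on $\{|y|\ge1-c\}$. Admissible sequences form a linear space. Define

$$D_\psi=\frac1b\Big\{\sum_iV'(y_i)\psi(y_i)-\sum_i\psi'(y_i)-\sum_{i<j}\psi[y_i,y_j]\Big\},$$

$$Q_\psi=\frac1{b^2}\Big\{\sum_iV''(y_i)\psi(y_i)^2+\sum_i\psi'(y_i)^2+\sum_{i<j}\psi[y_i,y_j]^2\Big\}.$$

The density vanishes on the boundary of its domain. Integration by parts therefore gives, for smooth $F$ with $F$ and $\nabla F$ of polynomial growth,

$$E[D_\psi F]=b^{-1}E\sum_i\psi(y_i)\,\partial_iF.\tag{3.1}$$

Taking $F=1$ gives $ED_\psi=0$. Direct differentiation gives $b^{-1}\sum_i\psi(y_i)\partial_iD_\psi=Q_\psi+b^{-1}D_{\psi\psi'}$, so that

$$ED_\psi^2=EQ_\psi.\tag{3.2}$$

**Lemma 3.1.** *If $\psi$ is admissible, then $Q_\psi=\mathcal E(\psi)+o(1)$, uniformly over configurations with $|y_i-t_i|\le2N^{\varepsilon/8}d_i$ for all $i$.*

The proof is in A1. For large $p$, the map $T(y)=y-\psi(y)/b$ is an increasing diffeomorphism of $(-w,\infty)$. Let $R_\psi$ be the density, relative to $P_0$, of the law of $(T^{-1}y_i)_{i\le N}$.

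**Proposition 3.2.** *If $\psi$ is admissible, then*

$$ED_\psi^2=\mathcal E(\psi)+o(1),\qquad\log R_\psi=D_\psi-\tfrac12\mathcal E(\psi)+o_P(1),$$

*and the Lévy distance between the law of $D_\psi$ and $N(0,\mathcal E(\psi))$ tends to zero.*

*Proof.* The variable $Q_\psi$ is bounded by a power of $N$. So (F1), Lemma 3.1 and (3.2) give the first claim. The change of variables formula reads

$$\log R_\psi=\sum_i\log\Big(1-\frac{\psi'(y_i)}b\Big)+\sum_{i<j}\log\Big(1-\frac{\psi[y_i,y_j]}b\Big)-\sum_i\{V(Ty_i)-V(y_i)\}.$$

Since $\sup|\psi'|=o(b)$, Taylor expansion gives, uniformly over all configurations,

$$\log R_\psi=D_\psi-\tfrac12(1+o(1))Q_\psi.\tag{3.3}$$

This proves the second claim.

Next write $T^{-1}=\mathrm{id}-\tilde\psi/b$, where $\tilde\psi=-\psi\circ T^{-1}$. Then $R_\psi(T^{-1}y)=1/R_{\tilde\psi}(y)$, and (3.3) also holds for $\tilde\psi$. Moreover $Q_{\tilde\psi}(y)=(1+o(1))Q_\psi(T^{-1}y)$, and Lemma 3.1 applies to $T^{-1}y$ when $y$ is rigid. Hence

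$$E[R_\psi\log R_\psi]=-E\log R_{\tilde\psi}=\tfrac12(1+o(1))EQ_{\tilde\psi}=O(1).$$

Thus $R_\psi$ is uniformly integrable, and so is $R_{s\psi}$ for every fixed real $s$. Take any subsequence along which $\mathcal E(\psi)\to\mathcal E_\infty$ and $D_\psi$ converges in law to some $D$. Then $E\exp(sD-s^2\mathcal E_\infty/2)=1$ for all $s$, so $D\sim N(0,\mathcal E_\infty)$. ∎

The function $u/\pi\varrho$ extends analytically to a neighborhood of $[-1,1]$. Multiply it by a fixed cutoff equal to one on a smaller neighborhood, and call the result $\psi_*$. It is admissible, and $\mathcal E(\psi_*)=\|u\|^2$.

**Proposition 3.3.** $\log L=D_{\psi_*}-\frac12\|u\|^2+o_P(1)$.

*Proof.* Put $\Delta=\sum_i\delta_{y_i}-b\varrho\,dy$. Substitution shows that, up to an additive constant, $D_{\psi_*}$ equals

$$\int\Xi\psi_*\,d\Delta-\frac1{2b}\iint\psi_*[x,y]\,d\Delta\,d\Delta-\frac1{2b}\int\Big(\psi_*'-\frac{\psi_*}{y+w}\Big)d\Delta.$$

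The measure $\Delta$ has mass zero. For rigid configurations its distribution function has $L^1$ norm $O(N^{\varepsilon/8})$. Integration by parts then shows that the last two terms are $o(1)$.

By Lemma 2.1 and analyticity, $\Xi\psi_*=f$ near $[-1,1]$. So (F3) gives $\log L=D_{\psi_*}+c_p'+o_P(1)$ for some constants $c_p'$. Now $L$ is uniformly integrable with mean one, and $D_{\psi_*}$ converges in law to $N(0,\|u\|^2)$. This forces $c_p'\to-\frac12\|u\|^2$. ∎

## 4 Sweeping onto the observed cells

Fix a small $\kappa>0$. We let $p\to\infty$ with $\kappa$ and $\varepsilon$ fixed. The symbol $O(e)$ denotes a deterministic quantity whose absolute value has limit superior at most

$$C\kappa^{1/4}+C_\kappa\sqrt\varepsilon.$$

Here $C$ depends on neither parameter, and $C_\kappa$ does not depend on $\varepsilon$.

Let $B$ consist of the points of $(-1,1)$ that lie within $2\eta$ of $\bigcup_{i\in I}K_i$, together with those having $|y|\ge1-\kappa$. Take $\mu$ from (2.4), and from now on put $v=G\mu$. Since $u=v$ on $B$, (2.3) gives $\langle v,u-v\rangle=0$. Consequently

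$$\|u\|^2=\|v\|^2+\|u-v\|^2,\qquad J(I)\le\|v\|^2.\tag{4.1}$$

*The unobserved part.* The function $g=(u-v)/\pi\varrho$, extended by zero, is bounded and vanishes on $B$. It satisfies $\|g\|\le C_\kappa$, since multiplication by a smooth compactly supported function is bounded on $H^{1/2}(\mathbb R)$.

Fix a smooth probability density $\omega$ supported in $[-1,1]$, and set

$$g_\eta(y)=\int g(y+\eta s)\,\omega(s)\,ds,\qquad\psi=\psi_*-g_\eta.$$

Both functions are admissible. The function $g_\eta$ vanishes within $\eta$ of each observed cell, and also for $|y|\ge1-\kappa/2$. Hence, for large $p$,

$$g_\eta(y_i)=0\quad\text{for all }i\in I\text{ and all rigid configurations}.\tag{4.2}$$

The weights $\varrho$ and $V_0''\varrho$, extended by zero, are Hölder continuous of order $\frac12$. Translating $g$ by at most $\eta$ therefore changes $\mathcal E(g)$ by $O(\sqrt\eta)$. Convexity and Lemma 2.1 give $\mathcal E(g_\eta)\le\|u-v\|^2+o(1)$.

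By Lemma 2.1 and (2.2), the $\mathcal E$ inner product of $\psi_*$ and $g_\eta$ is

$$\int\pi\varrho\,g_\eta\,d\nu=\int(u-v)\,d\nu+o(1)=\|u-v\|^2+o(1).$$

With (4.1) this yields

$$\mathcal E(\psi)=2\|v\|^2-\|u\|^2+\mathcal E(g_\eta)+o(1)\le\|v\|^2+o(1).\tag{4.3}$$

*The observed part.* Split $\mu=\mu_0+\mu_1$, where $\mu_1$ is the restriction to $|y|\ge1-\kappa$. By (2.4),

$$\|G\mu_1\|^2\le\int u\,d\mu_1\le C\sqrt\kappa.\tag{4.4}$$

Put $\lambda=\pi\varrho\,\mu_0$. To each $y\in B$ with $|y|<1-\kappa$, assign the least rank $i(y)\in I$ whose cell is within $2\eta$ of $y$. Define

$$a_i=\lambda\{y:i(y)=i\}.$$

These weights are nonnegative, vanish off $I$, and have bounded sum. By (2.3) and (4.4),

$$\sum_ia_i\psi_*(t_i)=\int u\,d\mu_0+o(1)=\|v\|^2+O(e).\tag{4.5}$$

We next bound these weights against a weakened form of $\mathcal E$ that allows for the fluctuations of the eigenvalues. For $x\in K_i$ let $\sigma(x)^2=E(y_i-x)^2$, and put

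$$\mathcal E_\sigma(Z)=\frac12\iint\frac{(Z(x)-Z(y))^2}{(|x-y|+\sigma(x)+\sigma(y))^2}\varrho(x)\varrho(y)\,dx\,dy+\int V_0''Z^2\varrho.$$

Write $\bar Z_i$ for the Lebesgue average of $Z$ over $K_i$.

**Proposition 4.1.** *Uniformly over locally square integrable functions $Z$ on $(-1,1)$,*

$$\Big|\sum_ia_i\bar Z_i\Big|\le\big(\|v\|+O(e)\big)\,\mathcal E_\sigma(Z)^{1/2}.$$

The proof uses a smoothing lemma, proved in A2.

**Lemma 4.2.** *For each such $Z$ there is a smooth function $Z_\eta$ on $[-1,1]$ such that $Z_\eta(y)=\int Z(y+\eta s)\,\omega(s)\,ds$ for $|y|\le1-\kappa$, and $\mathcal E(Z_\eta)\le(1+o(1))\mathcal E_\sigma(Z)$ uniformly in $Z$.*

*Proof of Proposition 4.1.* By (2.3), (4.4) and Lemmas 2.1 and 4.2,

$$\Big|\int Z_\eta\,d\lambda\Big|\le\|G\mu_0\|\,\mathcal E(Z_\eta)^{1/2}\le\big(\|v\|+O(e)\big)\mathcal E_\sigma(Z)^{1/2}.$$

It remains to bound $\int|\bar Z_{i(y)}-Z_\eta(y)|\,d\lambda(y)$. In the rest of this proof, constants may depend on $\kappa$ but not on $\varepsilon$.

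Let $S^2=\sum_\Gamma\lambda(\Gamma)^2$, where $\Gamma$ runs over a grid of intervals of length $\eta$. For large $p$ we have $G\ge\frac12\log N$ on $\Gamma\times\Gamma$ whenever $\lambda(\Gamma)>0$. Since $G\ge0$ everywhere and $\iint G\,d\mu\,d\mu\le\|u\|^2$, it follows that

$$S^2\le C/\log N.\tag{4.6}$$

Mass moves by at most $3\eta$ in passing from $\lambda$ to $\sum_i a_i\delta_{t_i}$. So for any grid of mesh at most $2\eta$,

$$\sum_\Gamma\Big(\sum_{t_i\in\Gamma}a_i\Big)^2\le CS^2,\qquad\text{and in particular}\qquad\sum_ia_i^2\le CS^2.\tag{4.7}$$

Put $h_j=2^j\sqrt{\log N}/N$ for $0\le j\le q$, where $q$ is chosen so that $\eta\le h_q<2\eta$. Then $q\le2\varepsilon\log N$. Let $Z_{ij}$ be the average of $Z$ over $[t_i-h_j,t_i+h_j]$, and set

$$F_j=h_j^{-2}\iint_{\substack{|x-y|\le12h_j\\ |x|,|y|\le1-\kappa/2}}(Z(x)-Z(y))^2\,dx\,dy.$$

On this region $\varrho$ is bounded below, and $\sigma\le Ch_0$ by (F2). Summing a geometric series gives

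$$\sum_{j=0}^qF_j\le C\,\mathcal E_\sigma(Z).\tag{4.8}$$

We pass from $\bar Z_i$ to $Z_\eta$ through the averages $Z_{ij}$.

1. The cells with $a_i>0$ have disjoint interiors and length of order $1/N$. By Jensen's inequality, the sum of $(\bar Z_i-Z_{i0})^2$ over them is at most $CNh_0F_0$. By (4.7),
$$\sum_ia_i|\bar Z_i-Z_{i0}|\le CS\,(Nh_0F_0)^{1/2}.$$

2. Let $1\le j\le q$, and suppose that $t_i$ lies in a grid interval $\Gamma$ of length $h_j$. With $\Gamma^*$ the concentric interval of three times the length,
$$(Z_{ij}-Z_{i,j-1})^2\le Ch_j^{-2}\iint_{\Gamma^*\times\Gamma^*}(Z(x)-Z(y))^2\,dx\,dy.$$
The intervals $\Gamma^*$ have bounded overlap. Cauchy–Schwarz over $\Gamma$ and (4.7) give
$$\sum_ia_i|Z_{ij}-Z_{i,j-1}|\le CSF_j^{1/2}.$$

3. The same argument, with $\Gamma$ of length $\eta$ and $\Gamma^*$ of length $11\eta$, gives
$$\int|Z_{i(y),q}-Z_\eta(y)|\,d\lambda(y)\le CSF_q^{1/2}.$$

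Add these bounds, apply Cauchy–Schwarz in $j$, and use (4.6) and (4.8). The total is at most

$$C\Big(\frac{\sqrt{\log N}+\varepsilon\log N}{\log N}\Big)^{1/2}\mathcal E_\sigma(Z)^{1/2}=O(e)\,\mathcal E_\sigma(Z)^{1/2}.\qquad∎$$

## 5 Proof of the main theorem

Write $J=J(I)$, and define

$$Y=b\sum_{i\in I}a_i(y_i-Ey_i).$$

*Identifying the energy.* Let $\hat v$ attain the minimum in (1.2), and put $Z=\hat v/\pi\varrho$. By Lemma 2.1, $\mathcal E_\sigma(Z)\le\mathcal E(Z)\le J$. Also $Z=\psi_*$ a.e. on the observed cells. So (4.5) and Proposition 4.1 give

$$\|v\|^2+O(e)\le\big(\|v\|+O(e)\big)\sqrt J\le\tfrac12\|v\|^2+\tfrac12J+O(e).$$

In the other direction, $\pi\varrho\psi$ is a competitor in (1.2), so $J\le\mathcal E(\psi)$. Together with (4.1) and (4.3), these inequalities show that

$$\|v\|^2=J+O(e),\qquad\mathcal E(\psi)=J+O(e),\qquad\mathcal E(g_\eta)=\|u\|^2-J+O(e).\tag{5.1}$$

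*The variance of $Y$.* The Hessian of $H$ is the positive definite form

$$z\mapsto\sum_{i<j}\frac{(z_i-z_j)^2}{(y_i-y_j)^2}+\sum_iV''(y_i)z_i^2.$$

Since the domain is convex, the inequality of Brascamp and Lieb (1976) gives

$$\operatorname{Var}Y\le b^2E\big[a'(\nabla^2H)^{-1}a\big].$$

Take any nonrandom coefficients such that, for all $z\in\mathbb R^N$,

$$a'z=\sum_{i<j}c_{ij}(z_i-z_j)+\sum_ic_iz_i.$$

By Cauchy–Schwarz,

$$a'(\nabla^2H)^{-1}a\le\sum_{i<j}c_{ij}^2(y_i-y_j)^2+\sum_i\frac{c_i^2}{V''(y_i)}.$$

Take expectations first, and then minimize over the coefficients. By finite dimensional duality (Thomson's principle),

$$\operatorname{Var}Y\le\sup_{z\neq 0}\frac{(a'z)^2}{\bar Q(z)},\qquad\bar Q(z)=\frac1{b^2}\Big\{\sum_{i<j}\frac{(z_i-z_j)^2}{E(y_i-y_j)^2}+\sum_i\frac{z_i^2}{E[1/V''(y_i)]}\Big\}.$$

Let $Z$ be the step function equal to $z_i$ on $K_i$. Each cell has $\varrho$-mass $1/b$. For $x\in K_i$ and $y\in K_j$, Minkowski's inequality gives

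$$\{E(y_i-y_j)^2\}^{1/2}\le|x-y|+\sigma(x)+\sigma(y).$$

By (F1), $E[1/V''(y_i)]=(1+o(1))/(bV_0''(x))$, uniformly in $i$ and $x\in K_i$. Hence $\mathcal E_\sigma(Z)\le(1+o(1))\bar Q(z)$. Proposition 4.1 and (5.1) now yield

$$\operatorname{Var}Y\le J+O(e).$$

*Near equality in Cramér–Rao.* By (3.1), (4.2) and (4.5),

$$E[YD_\psi]=\sum_ia_iE\psi(y_i)=J+O(e).$$

Proposition 3.2 and (5.1) give $ED_\psi^2=J+O(e)$. Therefore

$$E(Y-D_\psi)^2=O(e).\tag{5.2}$$

*Conditioning.* Put $R=R_{g_\eta}$. By (4.2), the map defining $R$ fixes every observed coordinate of a rigid configuration. It also preserves ranks. The marginal law of $y_I=(y_i)_{i\in I}$ under $R\,dP_0$ is therefore within $o(1)$ of its null law in total variation:

$$E\,\big|E[R\mid y_I]-1\big|\to0.\tag{5.3}$$

Since $D_{\psi_*}=D_\psi+D_{g_\eta}$, Propositions 3.2 and 3.3 and (5.1) give

$$\log L=D_\psi+\log R-\tfrac12J+O(e)+o_P(1).\tag{5.4}$$

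The bound $C\kappa^{1/4}+C_\kappa\sqrt\varepsilon$ can be made arbitrarily small by choosing first $\kappa$ and then $\varepsilon$. By a diagonal argument, let both depend on $p$, tending to zero so slowly that all the errors above vanish. We include the Lévy distances in Proposition 3.2 for $\psi$ and $g_\eta$ among these errors.

Then (5.2) shows that $Y$ is asymptotically $N(0,J)$, and (5.4) becomes

$$L=R\,\exp\{Y-J/2+o_P(1)\}.$$

The variables $R$ have mean one, and their subsequential limits are lognormal with mean one. So they remain uniformly integrable. For each fixed $A$ it follows that

$$E\big[\,|L-Re^{Y-J/2}|\,;\ |Y|\le A\big]\to0.$$

Now $Y$ is a function of $y_I$, and $L_I=E[L\mid y_I]$. Conditioning and using (5.3),

$$E\big[\,|L_I-e^{Y-J/2}|\,;\ |Y|\le A\big]\to0.$$

Since $Y$ is tight and $J\le J_*$, Theorem 1.1 follows. ∎

## 6 Appendix

**A1. Proof of Lemma 3.1.** Put $F(x,x')=\psi[x,x']=\int_0^1\psi'(sx+(1-s)x')\,ds$. Fourier inversion gives

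$$F(x,x')=\frac{\mathrm i}{2\pi}\iint_{\xi\xi'>0}\operatorname{sgn}(\xi)\,\hat\psi(\xi+\xi')\,e^{\mathrm i(\xi x+\xi'x')}\,d\xi\,d\xi'.$$

On the domain of integration $|\xi|,|\xi'|\le|\xi+\xi'|$. Hence each partial derivative of $F$ of order $j\le2$ has $L^2$ norm at most $C\|\psi^{(j)}\|\le C\eta^{-j}$. By Cauchy–Schwarz on the Fourier side, $\int(\psi')^2\le C\eta^{-1}$ and $\int(\psi'')^2\le C\eta^{-3}$.

Define $\mathbf y(x)=y_i$ for $x\in K_i$. Then

$$Q_\psi=\frac12\iint F(\mathbf y(x),\mathbf y(x'))^2\varrho(x)\varrho(x')\,dx\,dx'+\frac1b\int V''(\mathbf y)\psi(\mathbf y)^2\varrho+\frac1{2b}\int\psi'(\mathbf y)^2\varrho.$$

Let $c$ be the constant in the definition of admissibility. For $|x|>1-c/2$ we have $|\mathbf y(x)-x|\le N^{-1/2}$. Near such $x$, the functions $\psi$, $\psi'$ and $F(\cdot,x')$ are Lipschitz, uniformly in $x'$. We may therefore replace $\mathbf y(x)$ by $x$ there, changing each of these functions by $O(N^{-1/2})$. After this replacement, $|\mathbf y(x)-x|\le\delta$ everywhere.

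For $|h|,|h'|\le\delta$, the difference $|F(x+h,x'+h')-F(x,x')|$ is at most

$$\int_{-\delta}^\delta\big\{|\partial_1F(x+s,x')|+|\partial_2F(x,x'+s)|\big\}\,ds+\iint_{[-\delta,\delta]^2}|\partial_1\partial_2F(x+s,x'+s')|\,ds\,ds'.$$

By Minkowski's inequality, this has $L^2$ norm $O(\delta/\eta)=o(1)$. So the first term of $Q_\psi$ differs by $o(1)$ from the first term of $\mathcal E(\psi)$.

In the same way, $\psi(\mathbf y)-\psi$ has $L^2$ norm $O(\delta\eta^{-1/2})$, which handles the second term. The third is at most $Cb^{-1}(\eta^{-1}+\delta^2\eta^{-3})=o(1)$. ∎

**A2. Proof of Lemma 4.2.** Put $\zeta=N^{-\varepsilon/2}$. Fix a smooth nondecreasing function $\chi$ that vanishes on $[-1+\kappa/2,1-\kappa/2]$ and has $\chi(\pm1)=\pm1$. For $|s|\le1$ set

$$\tau_s(y)=y-\zeta\chi(y)+\eta s,\qquad Z_\eta(y)=\int Z(\tau_sy)\,\omega(s)\,ds.$$

Three properties hold uniformly for large $p$.

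* The map $\tau_s$ sends $[-1,1]$ into $\Omega=[-1+\zeta/2,1-\zeta/2]$, and $\tau_s'=1+O(\zeta)$.
* We have $\varrho(y)\le(1+o(1))\varrho(\tau_sy)$. Indeed, points within $\sqrt\zeta$ of an endpoint move inward, and elsewhere the relative change in $\varrho$ is $O(\sqrt\zeta)$.
* Cells meeting $\Omega$ have $d_i\le C/(N\sqrt\zeta)$. By (F1), $\sigma\le CN^{-1+3\varepsilon/8}=o(\delta)$ on $\Omega$.

If $|x-y|\ge\delta$, it follows that

$$|\tau_sx-\tau_sy|+\sigma(\tau_sx)+\sigma(\tau_sy)\le(1+o(1))|x-y|.$$

Apply Jensen's inequality in $s$ and change variables. The contribution of these pairs to $\mathcal E(Z_\eta)$, together with the term $\int V_0''Z_\eta^2\varrho$, is then at most $(1+o(1))\mathcal E_\sigma(Z)$.

For the remaining pairs, $\int\omega'=0$ gives

$$Z_\eta'(y)^2\le C\eta^{-4}\iint_{[\tau_0y-\eta,\,\tau_0y+\eta]^2}(Z(x)-Z(x'))^2\,dx\,dx'.$$

On $\Omega$, the density $\varrho$ varies by a bounded factor over distances $O(\eta)$. So the pairs with $|x-y|<\delta$ contribute at most

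$$C\delta\int Z_\eta'(y)^2\varrho(\tau_0y)^2\,dy\le\frac{C\delta}{\eta^3}\iint_{\substack{x,x'\in\Omega\\|x-x'|\le2\eta}}(Z(x)-Z(x'))^2\varrho(x)\varrho(x')\,dx\,dx'.$$

The right side is at most $C(\delta/\eta)\,\mathcal E_\sigma(Z)=o(1)\,\mathcal E_\sigma(Z)$. ∎

**A3. Proof of Corollary 1.2.** By orthogonal projection and (2.2),

$$J(I)=\|u\|^2-\sup_g\frac{\big(\pi^{-1}\int g\,df\big)^2}{\|g\|^2},$$

where $g$ ranges over the nonzero elements of $\mathcal H$ vanishing outside $[s,t]$.

Both $\|g\|$ and $\int g\,df$ are invariant under the increasing affine map from $[s,t]$ onto $[-1,1]$. Up to an additive constant, this map turns $f$ into the function of the same form with parameters $\tilde\theta_j$. The supremum is therefore $-\frac12\sum_{j,k}\log(1-\tilde\theta_j\tilde\theta_k)$, which proves (1.3).

Finally, $\tilde\theta_j$ decreases strictly as $[s,t]$ shrinks. So $J(I)\to0$ exactly when $s\to-1$ and $t\to1$, that is, when $m+m'=o(N)$. ∎

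**A4. Proof of Corollary 1.3.** Note that $\log N\sim\log p$.

*Upper bounds.* Since $J(I)\le J_*$, we may pass to a subsequence and assume $|I|=O(\log N)$. Fix $q\in C_c^\infty(-1,1)$. The cells meeting its support have length at most $r_0=C/N$. Put $r_1=(\log N)^{-2}$. On the closed upper half plane, define

$$\beta(z)=\max_{i\in I}\ \min\Big\{1,\ \frac{\log_+(r_1/|z-t_i|)}{\log(r_1/r_0)}\Big\}.$$

Then $u-q+q\beta$ is a competitor in (1.2).

The energy of a function on $\mathbb R$ is at most $\pi^{-1}$ times the Dirichlet integral of any extension to the half plane. Each function in the maximum has Dirichlet integral $\pi/\log(r_1/r_0)$. Using the extension $q(\operatorname{Re}z)\beta(z)$, we get

$$\|q\beta\|^2\le\frac1{\log N}\sum_{i\in I}q(t_i)^2+o(1).$$

The functions $q\beta$ are bounded in $\mathcal H$ and tend to zero in $L^2$, so they tend weakly to zero in $\mathcal H$. Hence

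$$J(I)\le\|u-q\|^2+\frac1{\log N}\sum_{i\in I}q(t_i)^2+o(1).\tag{6.1}$$

Cutting off $u$ near $\pm1$ gives functions $q$ with $|q|\le u$ and $\|u-q\|$ arbitrarily small. This proves (a).

In case (b) with $c<\infty$, the right side of (6.1) converges to $\frac12\sum_k\{k(u_k-q_k)^2+cq_k^2\}$. By density, the infimum over $q$ is

$$\frac12\sum_k\frac{ku_k^2}{1+k/c}.\tag{6.2}$$

For $c=\infty$, (6.2) is the trivial upper bound $J_*$.

*Lower bound in (b).* Let $x_j=\cos(\pi j/(m+1))$, and let $U_j$ be the uniform probability measure on the cell chosen for $x_j$. For $q\in C_c^\infty(-1,1)$ put $\mu'=m^{-1}\sum_jq(x_j)U_j$. Every competitor $\hat v$ in (1.2) has $\langle\hat v,G\mu'\rangle=\int u\,d\mu'$. Therefore

$$J(I)\ge2\int u\,d\mu'-\iint G\,d\mu'\,d\mu'.$$

For $x_j,x_{j'}$ in the support of $q$, the energy of $U_j$ is $\log N+O(1)$. If $j\ne j'$, the mutual energy of $U_j$ and $U_{j'}$ is at most $\log(m/|j-j'|)+O(1)$. The off-diagonal Riemann sums therefore converge, and the right side tends to

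$$\sum_k\Big\{u_kq_k-\frac{q_k^2}{2k}-\frac{q_k^2}{2c}\Big\}.$$

Its supremum over $q$ is (6.2). Substituting $u_k=k^{-1}\sum_j\theta_j^k$ completes the proof. ∎
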